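# Smaller Transformers and Balance Laws Exhaust the Invariant Manifolds of Deep Pre-Norm Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers often learn in stages. A leading explanation is that training follows invariant manifolds on which the model acts as a smaller one. Several such manifolds are known, but it has been open whether there are others. We settle this for causal pre-norm transformers of any depth, with multi-head softmax attention, factorized weights, feedforward layers, and skip connections. For every initialization, however degenerate, we determine exactly which weights gradient flow can reach as the data vary. The only obstructions are dead units, duplicated units, and the invariants of the matrix factorizations inside attention layers. No obstruction couples two layers. It follows that the known balance laws generate all conservation laws of these models. The proof continues one token to complex values at which the first layer blows up. Normalization then prevents later layers from hiding a change in that layer. For almost every sufficiently large training set, we also show that stochastic gradient descent quickly leaves any saddle that has no vanishing, aligned, or rank-deficient components.

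## 1 Introduction

Transformers trained from small weights often gain complexity in steps separated by long plateaus (Boix-Adserà et al., 2023). Zhang, Saxe and Latham (2025) trace this kind of simplicity bias to invariant manifolds, which are sets of weights that gradient flow cannot leave, whatever the data. On their manifolds some units are equal, zero, or linearly dependent, so the network has fewer effective units. A learning stage is then a passage from one manifold to a larger one.

This explanation depends on the list of manifolds being complete. A deep transformer might have others, perhaps tying a head in one layer to neurons in another, and each would define a different notion of simplicity. Zhang, Saxe and Latham ask whether their list is exhaustive, whether particular data sets enlarge it, and whether a plateau is evidence of a smaller model. They single out transformers as a case where the interaction of layers needs to be understood.

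We address these questions for pre-norm transformers. First, we prove that a change in one layer cannot be cancelled by the other layers, under explicit conditions that concern each layer separately (Theorem 1). Second, we classify all data-independent invariant sets, with no genericity assumption on the weights (Theorem 3). This is the main result, and it yields all conservation laws (Corollary 4). Third, we show that for generic data, only saddles with redundant structure can hold stochastic gradient descent for arbitrarily long times (Theorem 5).

**Related work.** The closest work is that of Zhao, Luo and Zhang (2025). They identify data-independent invariant sets with unions of control-theoretic orbits and classify them for generic two-layer networks. We adopt their formulation. Chen et al. (2023) and Joudaki et al. (2026) construct invariant sets of deep networks from dead and duplicated units.

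A second line of work studies conservation laws. Marcotte, Gribonval and Peyré (2023) count them with Lie algebras, and later treat an attention layer and laws supported on part of a deep residual network (2025). Tran et al. (2026) and Nguyen and Montúfar (2026) extend this program. A recent classification for many other architectures lists completeness for networks with attention as open (*Beyond Homogeneity*, 2027). Counting conservation laws concerns generic weights, while simplicity bias concerns degenerate ones. Our theorem covers both. Appendix A credits the techniques we borrow.

## 2 Network Setup

The input is a sequence $X=(x_1,\dots,x_n)$ of $n\ge2$ arbitrary vectors in $\mathbb R^d$. The transformer has $L$ residual layers and a trainable readout $M\in\mathbb R^{m\times d}$:

$$
y_p^0=x_p,\qquad y_p^l=y_p^{l-1}+g_l\big(\nu(y_1^{l-1}),\dots,\nu(y_p^{l-1})\big),\qquad f_\theta(X)_p=M\nu(y_p^L). \tag{1}
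$$

Here $\nu(y)=y/\sqrt{\varepsilon+y^\top y}$ is RMS normalization with a fixed $\varepsilon>0$. Each layer is a feedforward layer or a causal attention layer:

$$
g(\omega_1,\dots,\omega_p)=\sum_i v_i\,\sigma(u_i^\top\omega_p),\qquad\text{or}\qquad
g(\omega_1,\dots,\omega_p)=\sum_i B_i\,\frac{\sum_{q\le p}e^{\omega_p^\top A_i\omega_q}\,\omega_q}{\sum_{q\le p}e^{\omega_p^\top A_i\omega_q}} . \tag{2}
$$

The order of the layers and the number of units in each are arbitrary. The activation $\sigma$ is SiLU, $\sigma(z)=z\,s(z)$ with $s(z)=1/(1+e^{-z})$, or exact GELU. Appendix F adds gated layers such as SwiGLU. We drop the usual positive scale factors in $\nu$ and in the scores, since they affect no argument.

A head has trainable matrices $Q_i,K_i,O_i,V_i\in\mathbb R^{d\times r}$, and we write

$$
A_i=Q_iK_i^\top,\qquad B_i=O_iV_i^\top,\qquad W_i=\begin{bmatrix}Q_i\\K_i\end{bmatrix},\qquad U_i=\begin{bmatrix}O_i\\V_i\end{bmatrix}.
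$$

We assume $1\le r<d\le m$. Thus heads are narrower than the residual stream, and the output is at least as wide.

All $N$ weights are trained by gradient flow, $\dot\theta=-\nabla\mathcal L$. The loss is $\mathcal L=\frac1P\sum_{\mu=1}^P\ell_\mu$, with $\ell_\mu=\frac12\|Y_\mu-f_\theta(X_\mu)\|^2$. A fixed point is a zero of $\nabla\mathcal L$.

**Definition 1.** The *orbit* $\mathrm{Orb}(\theta)$ is the set of weights reachable from $\theta$ by running gradient flow for finite times on a finite sequence of training sets. A set is *invariant* if it contains the orbit of each of its points.

**Definition 2.** A neuron is *dead* if $u_i=v_i=0$, and *active* otherwise. A head is *dead* if $U_i=0$, *uniform* if $U_i\ne0$ and $W_i=0$, and *active* otherwise. Two active units in the same layer are *twins* if

$$
(u_i,v_i)=(u_j,v_j)\quad\text{for neurons},\qquad W_iW_i^\top=W_jW_j^\top\ \text{ and }\ U_iU_i^\top=U_jU_j^\top\quad\text{for heads}.
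$$

A *class* is an equivalence class of twins, possibly a single unit. The *pattern* of $\theta$ records the dead units, the uniform heads, and the classes.

Twin heads are equal up to orthogonal changes of basis in $\mathbb R^r$. In each layer, $B_0$ denotes the sum of the $B_i$ over the uniform heads.

## 3 Loss Landscape: Layers Cannot Compensate for Each Other

For a direction $\Delta$ in weight space, we write $\Delta f$, $\Delta A_i$, and so on for directional derivatives. The direction $\Delta$ is orthogonal to the gradients of all training sets exactly when $\Delta f\equiv0$. We first find these directions.

**Definition 3.** The weights are *separated* if $M$ is injective and every layer satisfies the following.

- **(S1)** Active neurons have $u_i,v_i\ne0$. Active heads have $A_i,B_i\ne0$.
- **(S2)** Units in different classes have $u_j\ne ku_i$, respectively $A_j\ne kA_i$, for every odd integer $k$.
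- **(S3)** If the layer has a uniform head, then $\frac12B_0+\sum_{i\in S}B_i\ne0$ for every set $S$ of active heads.

A direction *respects the pattern* if it vanishes on dead units, has $\Delta W_i=0$ on uniform heads, and gives twins the same $(\Delta u,\Delta v)$ or $(\Delta A,\Delta B)$.

**Theorem 1 (Decoupling of layers).** *Let $\theta$ be separated and let $\Delta$ respect its pattern. If $\Delta f\equiv0$, then $\Delta M=0$, and in every layer*

1. *$\Delta u_i=\Delta v_i=0$ for each active neuron;*
2. *$\Delta A_i=\Delta B_i=0$ for each active head;*
3. *$\Delta B_0=0$.*

The proof is in Appendix C. We hold the first token fixed and continue the second to complex values where the first layer's update becomes very large. After normalization, the later layers see this token as nearly a real unit vector. Their updates stay bounded and their Jacobians approach the identity. They therefore cannot cancel an unbounded first-order change in the first layer. Every nontrivial change of that layer is unbounded in one of these limits, so there is no such change. We then remove the layer and repeat.

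**Remark 1.** No hypothesis compares different layers. The theorem holds even when all attention layers have identical weights. This matters for the classification, because a statement about generic weights cannot exclude an invariant manifold of measure zero.

Call the weights *minimal* if $M$ is injective, all $u_i,v_i$ are nonzero, all $A_i,B_i$ have rank $r$, and no layer has two proportional $u_i$ or two proportional $A_i$. Minimal weights are separated, and every direction respects their pattern.

**Corollary 2 (Fixed points for generic data).** *Let $P>2N$. For Lebesgue-almost every training set, the following hold.*

1. *At every $\theta$, the gradients $\nabla\ell_1,\dots,\nabla\ell_P$ span the same space as the gradients of all possible training sets.*
2. *At every minimal fixed point, the kernel of the Hessian consists of the directions that leave $M$ and all $u_i,v_i,A_i,B_i$ unchanged to first order. The point is a local minimum or its Hessian has a negative eigenvalue.*

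The proof is in Appendix E.

## 4 Invariant Manifolds: A Complete Classification

Let $J=\mathrm{diag}(I_d,-I_d)$. Let $G$ be the identity component of the group $O(d,d)=\{T:T^\top JT=J\}$. Left multiplication by $G$ preserves the kernels of $W_i$ and $U_i$. It also preserves the *balance matrices*

$$
W_i^\top JW_i=Q_i^\top Q_i-K_i^\top K_i,\qquad U_i^\top JU_i=O_i^\top O_i-V_i^\top V_i . \tag{3}
$$

**Theorem 3 (All invariant sets).** *Let $\theta$ be any weight configuration. Then $\theta'\in\mathrm{Orb}(\theta)$ if and only if $\theta'$ has the same pattern as $\theta$ and every attention layer satisfies the following.*

1. *Each dead head has the same weights in $\theta'$ as in $\theta$.*
2. *For each class there are $T,\tilde T\in G$ with $W_i'=TW_i$ and $U_i'=\tilde TU_i$ for all heads $i$ in the class.*
3. *There is $T_0\in G$ with $U_i'=T_0U_i$ for all uniform heads $i$.*

*The orbits are connected immersed analytic manifolds that partition weight space. The invariant sets are exactly their unions.*

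There is no condition on the readout. There is also none on the feedforward weights beyond their pattern.

The proof is in Appendix D. Necessity follows from the gradient equations. For sufficiency, we show that separated weights are dense in every orbit. The delicate case is two active heads that keep the same attention matrix on a whole orbit, and we prove that they must be twins. Theorem 1 then shows that the data can move each class independently of all other classes in all layers. These motions generate $G$.

**Remark 2.** The assumption $r<d$ is needed. For $r=d$, take two heads with $U_1=U_2\neq0$, $(Q_1,K_1)=(I,0)$, and $(Q_2,K_2)=(0,I)$. By the equations in Appendix B, the relations $U_1=U_2$ and $W_1W_1^\top-W_2W_2^\top=J$ persist. So $A_1=A_2$ forever, although the heads are not twins.

Call $\theta$ *degenerate* if it has a dead unit, a pair of twins, or some $W_i$ or $U_i$ of rank below $r$. Degenerate weights form a closed set $\mathcal D$ of measure zero.

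The *reduced transformer* of $\theta$ has one unit for each class. Its heads have query-key dimension $\operatorname{rank}W_i$ and value dimension $\operatorname{rank}U_i$. The uniform heads of a layer are merged into one, whose value dimension is the rank of their matrices $U_i$ placed side by side.

**Corollary 4 (Conservation laws and learnable functions).**

1. *Outside $\mathcal D$, the orbits are exactly the level sets of the balance matrices (3). Hence any quantity conserved for all training sets is, outside $\mathcal D$, a function of these matrices.*
2. *For any $\theta$, every function computed on $\mathrm{Orb}(\theta)$ is a function of the reduced transformer. If each merged uniform head has value dimension below $d$, these functions are dense among all functions of the reduced transformer, for locally uniform convergence.*

## 5 Saddle-to-Saddle Dynamics

We now ask which saddles can produce a long plateau. Deterministic gradient flow lingers at any saddle that it approaches closely enough, so we include sampling noise. Consider stochastic gradient descent (SGD),

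$$
\theta_{k+1}=\theta_k-\eta\nabla\ell_{\mu_k}(\theta_k),
$$

with independent uniform indices $\mu_k$. Time is measured as $\eta k$.

**Theorem 5 (Duration of plateaus).**

1. *Fix a training set and a ball centered at the origin. There is a constant $C$ such that, while the iterates remain in the ball,*
$$\operatorname{dist}(\theta_k,\mathcal D)\le e^{C\eta k}\operatorname{dist}(\theta_0,\mathcal D).$$
2. *Let $P>2N$. For almost every training set, each minimal fixed point that is not a local minimum has a neighborhood with the following property. For all sufficiently small $\eta$, SGD leaves it in expected time at most $C'\log(1/\eta)$, where $C'$ depends neither on $\eta$ nor on the starting point.*

The proof is in Appendix E. Sampling noise is tangent to the subspaces that make up $\mathcal D$, so it gives no help in leaving them. At a minimal saddle, Theorem 1 forces the noise to excite every unstable direction.

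A run that starts at distance $\alpha$ from $\mathcal D$ thus needs time at least of order $\log(1/\alpha)$ to move away. The delay at a minimal saddle stays bounded however closely the run approaches it. A saddle that can hold SGD for arbitrarily long times, at every small learning rate, must have a vanishing unit, two aligned units, a rank-deficient head, or a rank-deficient readout.

## 6 Implications

**The notion of simplicity.** The mechanisms of Zhang, Saxe and Latham are equality, vanishing, and linear dependence of units. All three appear in Theorem 3. Linear dependence occurs among the columns within a head, and among the value columns of uniform heads in the same layer. Under the condition in Corollary 4, the balance matrices constrain the weights but leave the closure of the learnable functions unchanged. That closure is determined by the number of distinct neurons, the number of distinct heads, and the ranks of the heads.

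**Effect of depth.** Every orbit is a product over layers. Deep linear networks behave differently, since their balance laws tie adjacent layers together. In a pre-norm transformer, no data-independent invariant requires two layers to grow together.

**Effect of uniform attention.** While their query and key weights vanish, the heads of a layer share one group element $T_0$. The cross-head matrices $O_i^\top O_j-V_i^\top V_j$ are then conserved too, and the heads train as one wide linear factorization. Active heads in different classes have no such coupling.

**Effect of data.** By Corollary 2, the single-sample flows of almost any one large training set already leave no further invariant sets. A set preserved by each of those flows, in both time directions, is a union of the orbits in Theorem 3.

## 7 Discussion

For the transformers in (1), we have answered the exhaustiveness question for data-independent invariant manifolds, at every depth and every weight configuration.

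**Other architectures.** The proof uses causal masking, pre-normalization, real-valued input tokens, and $m\ge d$. We have not treated biases, trainable normalization gains, trainable embeddings, or rotary position encodings. These add parameters or change the symmetries, so the list of orbits would need to be recomputed.

**Full trajectories.** We do not prove that training from small initialization visits a particular sequence of saddles. Our results determine which invariant manifolds are available to such a sequence and restrict the saddles that can sustain it. Finding the order in which a given data set recruits heads and ranks remains open.

# Appendix

## A Additional Related Work

Reading a network from its complex singularities goes back to Fefferman (1994). Fukumizu (1996) characterized full Jacobian rank for shallow sigmoid networks, and Grohs and Trödler (2026) did so for deep tanh networks. To our knowledge, the use of normalization to make later layers transparent (Lemma 7) is new.

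The Lie algebra of a two-factor matrix product was computed by Marcotte et al. (2023). Lemma 10 is a form of the results of Sontag (2002) and Amir et al. (2023). The escape argument for Theorem 5 follows ideas of Kifer (1981) and Pemantle (1990). Our contribution there is to prove, for transformers, the nondegeneracy that such arguments assume.

## B Gradient Calculations

**Factorized weights.** Let $\Gamma_i^A=-\partial\mathcal L/\partial A_i$ and $\Gamma_i^B=-\partial\mathcal L/\partial B_i$. The chain rule gives

$$
\dot W_i=\Xi(\Gamma_i^A)W_i,\qquad \dot U_i=\Xi(\Gamma_i^B)U_i,\qquad \Xi(\Gamma)=\begin{bmatrix}0&\Gamma\\\Gamma^\top&0\end{bmatrix}. \tag{4}
$$

The matrices $\Xi(\Gamma)$ lie in the Lie algebra of $G$, and they generate it. Indeed, for matrix units $E_{a1},E_{b1}$ with $a\ne b$,

$$[\Xi(E_{a1}),\Xi(E_{b1})]=\mathrm{diag}(E_{ab}-E_{ba},\,0),$$

and the transposed units give the other diagonal block.

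For $W=[Q;K]$, put $\mathcal T_W(\Gamma)=QQ^\top\Gamma+\Gamma KK^\top$. Along $\dot W=\Xi(\Gamma)W$,

$$
\dot A=\mathcal T_W(\Gamma),\qquad \tfrac{d}{dt}(QQ^\top)=\Gamma A^\top+A\Gamma^\top,\qquad \langle\Gamma,\mathcal T_W(\Gamma)\rangle=\|\Xi(\Gamma)W\|^2 . \tag{5}
$$

If $W\ne0$, the last quantity is positive for generic rank-one $\Gamma$. The same formulas hold for $U$ and $B$.

**Lemma 6.** *Let $\rho>0$ and $e\in\mathbb R^d\setminus\{0\}$. Suppose $\mathcal T_{W_j}(\omega e^\top)=\rho\,\mathcal T_{W_i}(\omega e^\top)$ for all $\omega$. Then $Q_jQ_j^\top=\rho Q_iQ_i^\top$ and $K_jK_j^\top e=\rho K_iK_i^\top e$.*

*Proof.* Put $S=Q_jQ_j^\top-\rho Q_iQ_i^\top$ and $S'=K_jK_j^\top-\rho K_iK_i^\top$. The hypothesis says $S\omega e^\top+\omega e^\top S'=0$. Multiplying by $e$ on the right shows $S=\beta I$ for a scalar $\beta$.

Since $r<d$, both $Q_i^\top$ and $Q_j^\top$ have nonzero kernels. Evaluating the quadratic form of $S$ on them gives $\beta\ge0$ and $\beta\le0$. So $S=0$, and then $S'e=0$. ∎

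**Layer fields.** A *layer field* is the gradient of $c^\top g_l(\omega_1,\dots,\omega_p)$ with respect to the weights of layer $l$. Here $c\in\mathbb R^d$ and the $\omega_q$ are fixed vectors in the open unit ball. For neurons it is

$$
\dot u_i=\sigma'(u_i^\top\omega)(c^\top v_i)\,\omega,\qquad \dot v_i=\sigma(u_i^\top\omega)\,c . \tag{6}
$$

For heads it has the form (4). With one token $\omega$,

$$
\Gamma_i^A=0,\qquad \Gamma_i^B=c\,\omega^\top . \tag{7}
$$

With two tokens $(a,\omega)$ and $e=\omega-a$, head $i$ outputs $B_i\big(a+s(\omega^\top A_ie)\,e\big)$. Therefore

$$
\Gamma_i^A=s'(\omega^\top A_ie)\,(c^\top B_ie)\,\omega e^\top . \tag{8}
$$

**Normalization.** On real inputs, each residual layer is the identity plus a bounded continuous map. It is therefore surjective, by Brouwer's fixed point theorem. The Jacobian

$$D\nu(y)=\frac{I-\nu(y)\nu(y)^\top}{\sqrt{\varepsilon+y^\top y}}$$

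is invertible for real $y$ and tends to zero as $\|y\|\to\infty$.

## C Decoupling of Layers

### C.1 Later layers are transparent

Fix real vectors $a,e$ with $\|a\|<1$ and $e\ne0$. Put

$$\omega(t)=a+te,\qquad g(t)=g_1(a,\omega(t)),\qquad \Delta g(t)=\Delta g_1(a,\omega(t)).$$

Both $g$ and $\Delta g$ are meromorphic in $t\in\mathbb C$. Transposes never involve complex conjugation. The equation $\omega(t)^\top\omega(t)=1$ has two real roots $t_\pm$.

**Lemma 7.** *Let $\theta$ and $\Delta$ be arbitrary, and suppose $\Delta y_2^L=0$ for all inputs. Let $(t_j)$ be a sequence that avoids the poles of $g$ and $\Delta g$ and stays a positive distance from $t_\pm$. Suppose that*

$$
g(t_j)=\tau_j\,(b+o(1)),\qquad b\in\mathbb R^d\setminus\{0\},\quad \tau_j\in\mathbb C,\quad |\tau_j|\to\infty .
$$

*Then $\Delta g(t_j)$ is bounded.*

*Proof.* **Step 1: the recursion for the second token.** Choose $x_1$ with $\nu(x_1)=a$. For real $t$ near zero, choose

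$$x_2=x(t)=\frac{\sqrt\varepsilon\,\omega(t)}{\sqrt{1-\omega(t)^\top\omega(t)}},$$

so that $\nu(x_2)=\omega(t)$. By causality, the states of the first token and their derivatives along $\Delta$ are real and independent of $t$.

Write $y^k$ for the state of the second token. Then $y^1=x(t)+g(t)$ and $\Delta y^1=\Delta g(t)$. For $k\ge2$, put $\varrho_k=\sqrt{\varepsilon+(y^{k-1})^\top y^{k-1}}$ and $\omega_k=y^{k-1}/\varrho_k$. Suppressing the first token,

$$
\begin{aligned}
y^k&=y^{k-1}+g_k(\omega_k),\\
\Delta y^k&=\Delta y^{k-1}+\varrho_k^{-1}Dg_k(\omega_k)\,(I-\omega_k\omega_k^\top)\,\Delta y^{k-1}+h_k(\omega_k).
\end{aligned} \tag{9}
$$

The function $h_k$ collects the effects of changing the weights of layer $k$ and the state of the first token. Each of $g_k$, $Dg_k$, $h_k$ is an entire function divided by a product of factors $1+e^{-z(\omega)}$, with $z$ a real polynomial. In particular, they are holomorphic near every real point.

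**Step 2: continuation.** Take a path from $0$ to $t_j$ that avoids $t_\pm$ and the poles of $g$ and $\Delta g$. Then $y^1$ and $\Delta y^1$ continue analytically along it.

Suppose $y^{k-1}$ and $\Delta y^{k-1}$ have been continued. The function $\varepsilon+(y^{k-1})^\top y^{k-1}$ is positive at $t=0$, so its zeros are isolated in a chain of discs covering the path. An arbitrarily small deformation of the path and its endpoint avoids these zeros and preserves the earlier nonvanishing conditions. Then $\varrho_k$ and $\omega_k$ continue. The denominators $1+e^{-z(\omega_k)}$ are also positive at $t=0$, and we avoid their zeros in the same way.

After finitely many deformations, all of (9) has been continued to a point $t_j'$ as close to $t_j$ as we wish. The identity $\Delta y^L=0$ persists under continuation. We choose $t_j'$ so that $g$ and $\Delta g$ differ by at most $1$ from their values at $t_j$, and so that the $t_j'$ stay away from $t_\pm$.

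**Step 3: the estimate.** Normalize $\|b\|=1$. Both branches of $x(t)$ are bounded away from $t_\pm$, including at infinity. So $y^1=\tau_j(b+o(1))$ at $t_j'$.

Suppose $y^{k-1}$ has this form. Whichever branch of the square root was reached,

$$\varrho_k=\pm\tau_j(1+o(1)),\qquad \omega_k=\pm b+o(1).$$

The points $\pm b$ are real, so $g_k$, $Dg_k$, $h_k$ are bounded at $\omega_k$. Hence $y^k$ has the same form. For large $j$, equation (9) gives

$$\|\Delta y^k-\Delta y^{k-1}\|\le\tfrac12\|\Delta y^{k-1}\|+C,$$

with $C$ independent of $j$. Thus $\|\Delta y^{k-1}\|\le2\|\Delta y^k\|+2C$. Starting from $\Delta y^L=0$, we obtain a bound on $\Delta y^1=\Delta g(t_j')$. ∎

### C.2 Proof of Theorem 1

**The readout.** Let the first token tend to infinity along a real unit vector $b$. The vectors $y_1^L-x_1$ and $\Delta y_1^L$ stay bounded, and $D\nu(y_1^L)\to0$. So $\Delta f_1\to\Delta M\,b$, which gives $\Delta M=0$. Since $M$ and $D\nu$ are injective, $\Delta y_p^L=0$ for all inputs and positions.

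It now suffices to prove the conclusion for the first layer. The conclusion implies $\Delta g_1\equiv0$. As the first residual layer is surjective, the network made of layers $2,\dots,L$ then satisfies the same hypotheses, and we induct.

Below, sums run over classes, and $n_i$ is the size of class $i$. If all units in the layer are dead, there is nothing to prove.

**An attention layer.** Choose $(a,e)$ outside a null set so that:

- $a^\top A_ie\ne0$ and $B_ie\ne0$ for every class;
- $a^\top(A_j-kA_i)e\ne0$ for distinct classes and odd $k$;
- no matrix in (S3) annihilates $e$.

Put $z_i(t)=t\,a^\top A_ie+t^2e^\top A_ie$. Then

$$
\begin{aligned}
g(t)&=B_0\big(a+\tfrac t2e\big)+\sum_in_iB_i\big(a+s(z_i)\,te\big),\\
\Delta g(t)&=\Delta B_0\big(a+\tfrac t2e\big)+\sum_in_i\Big[\Delta B_i\big(a+s(z_i)\,te\big)+s'(z_i)\,\Delta z_i\;tB_ie\Big].
\end{aligned}
$$

We use two facts. The poles of $s$ are simple and lie at the odd multiples of $\mathrm i\pi$. A real polynomial $\alpha t+\beta t^2$ with a nonreal root is identically zero.

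Fix a class $i$ and choose $t_*$ with $z_i(t_*)=\mathrm i\pi$. This point is nonreal, so $z_i'(t_*)\ne0$. No other class has a pole at $t_*$. Otherwise $z_j-kz_i$ would vanish at $t_*$ for some odd $k$, and hence identically, contrary to the choice of $(a,e)$.

As $t\to t_*$, we therefore have $g(t)=\tau(t)(B_ie+o(1))$ with $|\tau(t)|\to\infty$. By Lemma 7, $\Delta g$ has no pole at $t_*$. The absence of a double pole gives $\Delta z_i(t_*)=0$. Hence $\Delta z_i\equiv0$, and $a^\top\Delta A_ie=0$. The absence of a simple pole then gives $\Delta B_ie=0$. These hold for almost every $(a,e)$, so $\Delta A_i=\Delta B_i=0$.

What remains is $\Delta g(t)=\Delta B_0(a+te/2)$. If there are uniform heads, let $t\to+\infty$ on the real axis. Each $s(z_i)$ tends to $0$ or $1$, so $g(t)/t$ has a nonzero real limit by (S3). Lemma 7 gives $\Delta B_0e=0$, and thus $\Delta B_0=0$.

**A feedforward layer.** Take $a=0$ and put $\lambda_i=u_i^\top e$. For almost every $e$, the $\lambda_i$ are nonzero and no ratio of two of them is an odd integer. We have

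$$
g(t)=\sum_in_iv_i\,\sigma(\lambda_it),\qquad \Delta g(t)=\sum_in_i\big[\Delta v_i\,\sigma(\lambda_it)+v_i\,\Delta\lambda_i\;t\sigma'(\lambda_it)\big].
$$

For SiLU, only class $i$ has a pole at $t_*=\mathrm i\pi/\lambda_i$, and $g$ blows up there along $v_i$. By Lemma 7, $\Delta g$ has neither a double nor a simple pole at $t_*$. So $\Delta\lambda_i=0$ and $\Delta v_i=0$.

For GELU, put $t=\mathrm i\beta$ and let $\beta\to+\infty$. For real $\lambda\ne0$, the asymptotics of the error function give

$$
\sigma(\lambda t)\sim-\frac{e^{\lambda^2\beta^2/2}}{\sqrt{2\pi}},\qquad t\sigma'(\lambda t)\sim-\frac{\lambda\beta^2e^{\lambda^2\beta^2/2}}{\sqrt{2\pi}} .
$$

The $|\lambda_i|$ are distinct, so $g$ blows up along the $v_i$ with the largest $|\lambda_i|$. By Lemma 7, $\Delta g$ is bounded. The functions $\sigma(\lambda_it)$ and $t\sigma'(\lambda_it)$ diverge at pairwise different rates, so again all $\Delta\lambda_i$ and $\Delta v_i$ vanish.

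In both cases $\Delta u_i^\top e=0$ for almost every $e$, so $\Delta u_i=0$. ∎

## D Invariant Manifolds

### D.1 Orbits are manifolds

We use two classical results (Agrachev and Sachkov, 2004, Chapters 5 and 8).

- **Nagano–Sussmann.** For a family of analytic vector fields, the points reachable from a given point by flowing in both time directions form a connected immersed analytic submanifold. Its tangent spaces are the values of the Lie algebra generated by the family. An analytic field tangent to all these submanifolds preserves each of them (see also Zhao et al., 2025, Lemma 3.2).
- **Krener.** If the generated Lie algebra spans every tangent space of a manifold, then the set reachable from any point in forward time has nonempty interior. The same holds in backward time.

Apply the first result to the fields $\nabla_\theta\langle c,f_\theta(X)\rangle$, over all $c$ and $X$. Call the resulting submanifolds *leaves*, and let $\mathcal S(\theta)$ be the span of these fields at $\theta$. Then $\mathcal S(\theta)^\perp=\{\Delta:\Delta f\equiv0\}$. Every loss gradient lies in $\mathcal S(\theta)$, so $\mathrm{Orb}(\theta)$ is contained in the leaf through $\theta$.

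Conversely, the single sample $(X,\lambda c)$ produces the field

$$\lambda\nabla\langle c,f_\theta(X)\rangle-\tfrac12\nabla\|f_\theta(X)\|^2 .$$

As $\lambda\to\infty$, its flow for time $t/\lambda$ converges, within the leaf, to the time-$t$ flow of $\nabla\langle c,f_\theta(X)\rangle$. Replacing $c$ by $-c$ reverses that flow. So $\mathrm{Orb}(\theta)$ is dense in the leaf.

Each field $\nabla\langle c,f_\theta(X)\rangle$ is a difference of two loss gradients, so Krener's theorem applies to the loss gradients on the leaf. For any $\theta'$ in the leaf, the points from which $\theta'$ is reachable contain an open set. That set meets $\mathrm{Orb}(\theta)$. Hence orbits and leaves coincide.

### D.2 Necessity in Theorem 3

By (4), $W_i(t)=T_i(t)W_i(0)$, where $\dot T_i=\Xi(\Gamma_i^A)T_i$ and $T_i(0)=I$. Thus $T_i(t)\in G$. The same holds for $U_i$. In particular, heads remain dead, uniform, or active.

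A dead head has $B_i=0$, hence $\Gamma_i^A=0$, and does not move. A dead neuron does not move, by (6). The uniform heads of a layer share one $\Gamma^B$, so they share one group element.

Twin heads lie in a linear subspace $\{W_j=W_i\Omega,\ U_j=U_i\Omega'\}$, with $\Omega,\Omega'$ orthogonal. On this subspace $A_i=A_j$ and $B_i=B_j$, so the two heads have the same $\Gamma^A$ and $\Gamma^B$. The subspace is therefore preserved in both time directions, and the heads share their group elements. The same argument applies to twin neurons.

Because these relations are preserved in both time directions, none appears or disappears in finite time. So the pattern is constant on an orbit.

### D.3 Separated weights are dense in every orbit

**Lemma 8.** *The separated weights are dense in every orbit $\mathcal O$, in its manifold topology.*

*Proof.* **Step 1: differentiating along layer fields.** The projection of $\mathcal S(\theta)$ onto the readout is surjective, since $\Delta M\,\nu(y)=0$ for all $y$ forces $\Delta M=0$. So $\theta\mapsto M$ is a submersion on $\mathcal O$, and $M$ is injective on a dense open subset. We work on this subset.

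There, the projection of $\mathcal S(\theta)$ onto layer $l$ contains all layer fields. To see this, let $\Delta$ be supported on layer $l$ with $\Delta f\equiv0$. Then $\Delta y^L_p\equiv0$ for all $p$. By surjectivity, the tokens entering layer $l$ are arbitrary. When they are all large, the later layers have Jacobians close to the identity. So $\Delta g_l$ vanishes on an open set of inputs, hence everywhere. Thus $\Delta$ is orthogonal to all layer fields, which proves the claim.

Consequently, if a relation among the weights of one layer holds on an open subset of $\mathcal O$, its derivative along every layer field vanishes there.

Failure of (S1)–(S3) is described by countably many analytic relations. Each holds on all of $\mathcal O$ or on a closed nowhere dense subset. By Baire's theorem, it suffices to show that none holds on all of $\mathcal O$.

**Step 2: conditions (S1) and (S3).** Consider a combination $\sum\beta_iB_i$ over a nonempty set of heads that are not dead, with $\beta_i>0$. By (5) and (7), its derivative has inner product

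$$\sum\beta_i\|\Xi(c\omega^\top)U_i\|^2$$

with $c\omega^\top$. This is positive for generic $c,\omega$, so the combination cannot vanish identically. That settles (S3) and $B_i\ne0$.

For an active head with $B_i\ne0$, equations (5) and (8) give $\dot A_i\ne0$ for generic data. So $A_i$ cannot vanish identically.

If an active neuron had $u_i\equiv0$, then $v_i\ne0$, and (6) would give $\dot u_i\ne0$ because $\sigma'(0)=\frac12$. If it had $v_i\equiv0$, then $u_i\ne0$ and $\dot v_i\ne0$.

From now on we work on the dense open subset where (S1) holds.

**Step 3: condition (S2) for neurons.** Suppose $u_j=ku_i$ on $\mathcal O$. By (6), $v_j\sigma'(kz)=kv_i\sigma'(z)$ for all small $z$. At $z=0$ this gives $v_j=kv_i$. Then $\sigma'(kz)=\sigma'(z)$, and $\sigma''(0)\ne0$ forces $k=1$. So the neurons are twins.

**Step 4: condition (S2) for heads.** Suppose $A_j=kA_i$ on $\mathcal O$. Differentiate along (8), and write $z=\omega^\top A_ie$:

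$$
s'(kz)\,(c^\top B_je)\,\mathcal T_{W_j}(\omega e^\top)=k\,s'(z)\,(c^\top B_ie)\,\mathcal T_{W_i}(\omega e^\top). \tag{10}
$$

By analyticity this holds for all real $c,\omega,e$. For generic values both sides are nonzero and $z\ne0$. Rescaling $\omega$ shows that $s'(kz)/s'(z)$ is constant in $z$. This forces $k=\pm1$. Since $s'$ is even, it cancels from (10).

Fix a generic $e$. Each side of (10) is now a nonzero linear function of $c$ times a nonzero linear function of $\omega$. So there is a scalar $\rho$ with

$$
\mathcal T_{W_j}(\omega e^\top)=\rho\,\mathcal T_{W_i}(\omega e^\top)\ \text{ for all }\omega,\qquad \rho B_je=kB_ie .
$$

The last identity in (5) shows $\rho>0$. Lemma 6 gives $Q_jQ_j^\top=\rho Q_iQ_i^\top$. As $Q_i\ne0$, we have $\rho=\|Q_j\|^2/\|Q_i\|^2$. This is independent of $e$ and analytic in the weights. Therefore

$$
Q_jQ_j^\top=\rho Q_iQ_i^\top,\qquad K_jK_j^\top=\rho K_iK_i^\top,\qquad \rho B_j=kB_i . \tag{11}
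$$

Next we show $\rho=1$. By (8) and (11), $\Gamma_j^A=(k/\rho)\Gamma_i^A$. Differentiating the first relation in (11) and using (5),

$$
(\rho^{-1}-\rho)\big(\Gamma_i^AA_i^\top+A_i(\Gamma_i^A)^\top\big)=\dot\rho\,Q_iQ_i^\top .
$$

For generic data, the matrix in parentheses is a nonzero multiple of $\omega(A_ie)^\top+(A_ie)\omega^\top$, with $\omega$ and $A_ie$ linearly independent. It is therefore indefinite. The right side is semidefinite, so $\rho=1$.

Finally, differentiate $B_j=kB_i$ along (7). This gives $\mathcal T_{U_j}(c\omega^\top)=k\,\mathcal T_{U_i}(c\omega^\top)$ for all $c,\omega$. Positivity in (5) forces $k=1$. Lemma 6 then gives $O_jO_j^\top=O_iO_i^\top$ and $V_jV_j^\top=V_iV_i^\top$.

All blocks of $WW^\top$ and $UU^\top$ now agree for the two heads, so they are twins. ∎

### D.4 Sufficiency in Theorem 3

Fix the pattern of $\theta$. Let $\mathcal G$ be the connected product group with the following factors:

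- translations of $M$;
- for each class of neurons, common translations of $(u_i,v_i)$;
- for each class of heads, $G\times G$ acting on $(W_i,U_i)$;
- for each layer with uniform heads, $G$ acting on their $U_i$.

Let $\mathcal G^\circ$ be the set of $\gamma\in\mathcal G$ for which $\gamma\theta$ has the same pattern as $\theta$. We must show $\mathcal G^\circ\theta\subseteq\mathrm{Orb}(\theta)$.

**Step 1: the group is tangent to the orbits.** Call a vector field *elementary* if it is an infinitesimal translation in one of the translation factors, or is given by a fixed $\Xi(\Gamma)$ in one copy of $G$. Let $\mathcal E(\theta')$ be the span of the elementary fields at $\theta'$. By Appendix D.2, $\mathcal S(\theta')\subseteq\mathcal E(\theta')$ whenever $\theta'$ has the given pattern.

Suppose also that $\theta'$ is separated, and let $\Delta\in\mathcal E(\theta')$ be orthogonal to $\mathcal S(\theta')$. Then $\Delta f\equiv0$. The direction $\Delta$ respects the pattern, because $\mathcal T_W$ depends only on $WW^\top$. So Theorem 1 applies, and the readout and neuron components of $\Delta$ vanish.

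For an active head, $\Delta W_i=\Xi(\Gamma)W_i$ for some $\Gamma$, and (5) gives $\|\Delta W_i\|^2=\langle\Gamma,\Delta A_i\rangle=0$. Likewise $\Delta U_i=0$. For the uniform heads, with their common $\Gamma$, we get $\sum\|\Delta U_i\|^2=\langle\Gamma,\Delta B_0\rangle=0$. Hence $\Delta=0$, and $\mathcal S(\theta')=\mathcal E(\theta')$.

By Lemma 8 and continuity, the elementary fields are everywhere tangent to every orbit with this pattern. So are their brackets, which generate the Lie algebra of $\mathcal G$. Composing short flows of a basis of that algebra shows that $\gamma\mapsto\mathrm{Orb}(\gamma\theta)$ is locally constant on $\mathcal G^\circ$.

**Step 2: connectedness.** The pattern of $\gamma\theta$ can change in three ways. A class of neurons can become zero, or two classes of neurons can coincide. Each of these is an affine condition of codimension $2d$.

The third way is that two classes of heads become twins. This requires $T_j^{-1}T_i$ to lie in one coset of the stabilizer of $W_iW_i^\top$. Independently, $\tilde T_j^{-1}\tilde T_i$ must lie in one coset of the stabilizer of $U_iU_i^\top$. Both stabilizers are closed subgroups of positive codimension, since $\mathcal T_{W_i}$ and $\mathcal T_{U_i}$ are nonzero.

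So $\mathcal G^\circ$ is the complement of finitely many closed submanifolds of codimension at least two in a connected manifold. It is connected and contains the identity. Hence $\mathrm{Orb}(\gamma\theta)=\mathrm{Orb}(\theta)$ for all $\gamma\in\mathcal G^\circ$. This proves Theorem 3. ∎

### D.5 Proof of Corollary 4

**Lemma 9.** *Let $W$ have $2d$ rows and rank $k<d$. Then $W'\in GW$ if and only if $\ker W'=\ker W$ and $W'^\top JW'=W^\top JW$.*

*Proof.* Necessity is clear. Under these conditions, $W\xi\mapsto W'\xi$ is a bijective $J$-isometry between the column spaces. By Witt's extension theorem it extends to an element of $O(d,d)$.

The $J$-orthogonal complement of the columns of $W$ has dimension $2d-k>d$. So it contains nonzero vectors of both $\mathbb R^d\oplus0$ and $0\oplus\mathbb R^d$. The reflections in these two vectors fix $W$ and generate the component group of $O(d,d)$. Composing with them moves the extension into $G$. ∎

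Outside $\mathcal D$, all classes are single units and all $W_i,U_i$ are injective. Part 1 of the corollary follows from Theorem 3 and Lemma 9.

For part 2, a class of $n_i$ twins acts as one unit with output weight $n_iv_i$ or $n_iB_i$. Also $\operatorname{rank}A_i\le\operatorname{rank}W_i$ and $\operatorname{rank}B_i\le\operatorname{rank}U_i$, and the right sides are constant on the orbit. The same holds for the merged uniform head. This proves the inclusion.

For density, let $W$ have rank $k<d$. Write $W^\top JW=\Omega\,\mathrm{diag}(\lambda)\,\Omega^\top$, where the $k$ orthonormal columns of $\Omega$ span $(\ker W)^\perp$. Let $A'=F\,\mathrm{diag}(\beta)\,H^\top$ be a compact singular value decomposition of any rank-$k$ matrix. Choose positive numbers with $q_j\kappa_j=\beta_j$ and $q_j^2-\kappa_j^2=\lambda_j$, and set

$$Q'=F\,\mathrm{diag}(q)\,\Omega^\top,\qquad K'=H\,\mathrm{diag}(\kappa)\,\Omega^\top .$$

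Then $Q'K'^\top=A'$, and $[Q';K']\in GW$ by Lemma 9. The same construction applies to each $U$. Rank-$k$ matrices are dense among those of rank at most $k$, and $\mathcal G^\circ$ is dense in $\mathcal G$. ∎

## E Generic Training Sets and Plateaus

### E.1 Proof of Corollary 2

**Lemma 10.** *Let $F(z,w)$ be real analytic on $\mathbb R^a\times\mathbb R^b$, and let $P>a$. For almost every $(w_1,\dots,w_P)$, every $z$ with $F(z,w_1)=\dots=F(z,w_P)=0$ satisfies $F(z,\cdot)\equiv0$.*

*Proof.* Suppose $F(z,\cdot)\not\equiv0$ vanishes at each $w_\mu$. Then for each $\mu$ some derivative $\partial_w^{\alpha_\mu}F$ vanishes at $(z,w_\mu)$ and has nonzero $w$-gradient there.

For each of the countably many choices of multi-indices, these conditions define a submanifold of codimension $P$ in $\mathbb R^a\times\mathbb R^{bP}$. Its dimension is below $bP$, so its projection to $\mathbb R^{bP}$ is null. ∎

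Apply the lemma with $z=(\theta,\Delta)$, $w=(X,Y)$, and $F=\langle Y-f_\theta(X),\Delta f(X)\rangle$. For almost every training set, a direction orthogonal to all $\nabla\ell_\mu(\theta)$ has $\Delta f\equiv0$. This is part 1.

For part 2, let $\Psi$ be the manifold of tuples $\psi=(M,u_i,v_i,A_i,B_i)$ that come from minimal weights. The map $\theta\mapsto\psi$ is a submersion there, because all factors have rank $r$.

By Theorem 1, part 1, and Fubini's theorem, the map $\psi\mapsto(f(X_\mu))_{\mu\le P}$ is an immersion for almost all inputs. The squared distance from almost every point to a submanifold has only nondegenerate critical points (Milnor, 1963, §6). Cover $\Psi$ by countably many embedded pieces. It follows that the loss has only nondegenerate critical points on $\Psi$, for almost all labels. The exceptional training sets form a $\sigma$-compact set, so this set is null by Fubini's theorem.

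At a minimal fixed point, the Hessian in $\theta$ is the pullback of this nondegenerate Hessian by a surjective linear map. This identifies its kernel. If the Hessian on $\Psi$ is positive definite, the point is a local minimum. Otherwise there is a negative eigenvalue. ∎

### E.2 Proof of Theorem 5

**Part 1.** The set $\mathcal D$ is a union of linear subspaces $\Lambda$ of the following kinds:

- a neuron is zero, or two neurons are equal;
- $W_i\xi=0$ or $U_i\xi=0$, for a fixed $\xi\ne0$;
- $W_j=W_i\Omega$ and $U_j=U_i\Omega'$, for fixed orthogonal $\Omega,\Omega'$.

Every $\nabla\ell_\mu$ is tangent to each $\Lambda$. Let $C$ be a common Lipschitz constant of the $\nabla\ell_\mu$ on the ball. The orthogonal projection of $\theta_k$ onto $\Lambda$ lies in the ball, and an SGD step from it remains in $\Lambda$. Hence

$$\operatorname{dist}(\theta_{k+1},\Lambda)\le(1+C\eta)\operatorname{dist}(\theta_k,\Lambda).$$

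Iterate and take the infimum over $\Lambda$.

**Part 2.** Take a training set as in Corollary 2, and let $\theta^*$ be the fixed point. The negative eigenspace of its Hessian is nontrivial. Let $\Pi$ be the orthogonal projection onto it.

A nonzero direction in this space changes $\psi$, so it has $\Delta f\not\equiv0$ by Theorem 1. By part 1 of Corollary 2, it is not orthogonal to all single-sample gradients. Thus

$$
\mathbb E_\mu\|\Pi\nabla\ell_\mu(\theta^*)\|^2>0 . \tag{12}
$$

The center-stable manifold theorem (Kelley, 1967) gives a locally invariant $C^4$ manifold through $\theta^*$, tangent to $\ker\Pi$. Write it as $\{\xi=0\}$, where $\xi$ takes values in the range of $\Pi$ and $D\xi(\theta^*)=\Pi$.

By invariance, gradient flow satisfies $\dot\xi=H(\theta)\xi$ for a continuous matrix function $H$. The matrix $H(\theta^*)$ is minus the Hessian on its negative eigenspace, so it is positive definite.

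Put $Z=\|\xi\|^2$. Then $-\nabla Z\cdot\nabla\mathcal L\ge\lambda Z$ near $\theta^*$ for some $\lambda>0$, and $\nabla^2Z(\theta^*)=2\Pi$. Let $\delta Z$ be the change in $Z$ over one SGD step. On a small neighborhood and for small $\eta$, Taylor's theorem and (12) give

$$
\mathbb E[\delta Z\mid\theta_k]\ge\lambda\eta Z+c\eta^2,\qquad (\delta Z)^2\le C(\eta^2Z+\eta^4),
$$

with positive constants $c,C$.

Put $S=Z+\kappa\eta$ with $\kappa=2C/\lambda$. Then $|\delta Z|/S=O(\sqrt\eta)$. Use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, together with $S\ge\kappa\eta$. For small $\eta$,

$$
\mathbb E[\delta\log S\mid\theta_k]\ \ge\ \frac{\lambda\eta Z+c\eta^2-\frac\lambda2(\eta Z+\eta^3)}{Z+\kappa\eta}\ \ge\ c'\eta,
\qquad c'=\min\Big\{\frac\lambda2,\frac c{2\kappa}\Big\}.
$$

Let $\tau$ be the first step outside the neighborhood. Up to and including that step, $\log S$ lies between $\log(\kappa\eta)$ and a constant. Optional stopping at $\min(\tau,k)$, followed by $k\to\infty$, gives

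$$c'\,\mathbb E[\eta\tau]\le\log(1/\eta)+O(1),$$

uniformly in the starting point. ∎

## F Gated Layers and Cross-Entropy

**Gated layers.** A SwiGLU or GEGLU neuron outputs $v_i(w_i^\top\omega)\sigma(u_i^\top\omega)$. Put $U_i=[v_i;w_i]$ and $B_i=v_iw_i^\top$. Its layer field is

$$
\dot u_i=\sigma'(u_i^\top\omega)(c^\top B_i\omega)\,\omega,\qquad \dot U_i=\sigma(u_i^\top\omega)\,\Xi(c\omega^\top)U_i .
$$

Call the neuron dead if $U_i=0$, or if both $u_i=0$ and $B_i=0$. Call two other neurons twins if $u_i=u_j$ and $U_i=\pm U_j$.

Theorem 3 extends to such layers with two further conditions. Dead neurons are unchanged, and in each class $U_i'=TU_i$ for a common $T\in G$. The new balance law is $\|v_i\|^2-\|w_i\|^2$. Necessity follows from the displayed field. For sufficiency, give each class the factor $\mathbb R^d\times G$ in $\mathcal G$, and make the following changes.

1. **Appendix C.2.** Condition (S1) now reads $u_i,B_i\ne0$. The feedforward argument applies with $v_i$ replaced by $tB_ie$. It gives $\Delta u_i=\Delta B_i=0$.
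2. **Lemma 8, condition (S1).** If an active neuron had $u_i\equiv0$, then $B_i\ne0$ and $\dot u_i\ne0$. Where $u_i\ne0$, equation (5) gives $\dot B_i\ne0$, which excludes $B_i\equiv0$.
3. **Lemma 8, condition (S2).** If $u_j\equiv ku_i$, then $\sigma'(kz)B_j\omega=k\sigma'(z)B_i\omega$ with $z=u_i^\top\omega$. Scaling $\omega$ to zero gives $B_j=kB_i$, and then $k=1$ as before. Differentiating $B_j=B_i$ and applying Lemma 6 gives $U_jU_j^\top=U_iU_i^\top$, so the neurons are twins.
4. **Appendix D.4.** A change of pattern requires $u_i=0$ or $u_i=u_j$. Each has codimension $d\ge2$, so $\mathcal G^\circ$ is still connected.

**Cross-entropy.** Suppose the outputs are logits for $m>d$ classes. As the labels vary, the loss gradients span the fields $\nabla\langle c,f_\theta(X)\rangle$ for which $c$ sums to zero at each position. These are the fields of the same transformer with its readout projected onto the sum-zero subspace, which has dimension $m-1\ge d$. So Theorem 3 also describes the orbits generated by cross-entropy flows in both time directions, with the one added condition that $\mathbf 1^\top M$ is fixed.
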